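# Sparse Orthogonal Iteration as a Computer: Universality from Rank Two, and Last-Iterate Privacy Loss at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholded orthogonal iteration estimates a sparse principal subspace of rank $k$ while keeping $\hat s$ rows. Its analyses show that the iterates enter a small ball around the target. We ask what they can do inside that ball on worst-case inputs. For $k\ge2$ and dimension at least a large multiple of $\hat s^3$, they can simulate any Boolean network of fan-in four on $\hat s-k$ bits. Hence the support can cycle with exponential period, and deciding convergence is PSPACE-hard. In the private version with $T$ iterations, the final support can retain evidence collected throughout the run. For fixed $k\ge2$ and fixed privacy parameters, the noise prescribed by Gaussian composition cannot be reduced by more than a factor $\sqrt{3\pi}$ as $T\to\infty$, even with only $\widetilde O(\sqrt T)$ samples. For $k=1$ the noiseless iteration is an ascent method, but from a suitable warm start the privacy noise itself can drive a counter. At every fixed rank, a privacy guarantee covering all run lengths, dimensions, sparsity levels and initializers therefore needs noise $n^{1-o(1)}$ on the sum of $n$ samples.

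## 1 Introduction

A standard method for sparse principal component analysis (PCA) multiplies the current basis by the sample covariance, orthogonalizes, and keeps the $\hat s$ longest rows [2]. Ge, Wang, Wang and Liu [1] made it distributed and differentially private by adding Gaussian noise to each product. Their accuracy analysis says that the iterates contract toward a small ball around the true subspace. Their privacy analysis charges the output for all $T$ iterations, by composition and post-processing.

A contracting iteration ought to forget its past, so this charge looks wasteful. However, $\hat s$ exceeds the true sparsity, and the accuracy analysis does not say which spare rows are selected. We ask: **how much can the iteration compute and remember in its spare rows while it stays accurate?**

Our answers concern designed inputs that are close, on all small principal submatrices, to an exactly sparse and well-conditioned matrix.

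- **Universality.** For $k\ge2$ and sufficiently large dimension, the spare rows can run any Boolean network of fan-in four, at one bit per row and three iterations per step (Theorem 4.1). This holds even if the algorithm starts at the true subspace.
- **Privacy at rank $k\ge2$.** With $\hat s$ of order $\log T$, the output can be about as revealing as $T/3$ independent randomized responses on one sample (Theorem 4.3).
- **Privacy at rank one.** From a suitable warm start, the output can expose a sample after $\sigma^2n^{o(1)}$ iterations, for any noise level $1\le\sigma\le n^{1-\alpha}$ with $\alpha>0$ fixed (Theorem 4.6).

**Related work.** Truncated iterations are analyzed in [2, 3, 4]. The rank-one method increases the Rayleigh quotient of a positive semidefinite matrix [3], and [5] gives a monotone method for higher rank with a different selection rule. The private power method is studied in [6]. The sample complexity of private sparse PCA, which is a different question from ours, is studied in [7].

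For noisy gradient descent on smooth convex losses, hiding the iterates improves privacy [8], and on a bounded domain the privacy loss stops growing with $T$ [9]. The closest negative result is that of Annamalai [10], who designs a nonconvex loss whose gradient stores a running test statistic in the iterate. We borrow the idea of storing such a statistic. Here, however, the update rule is fixed and only the data can be designed.

PSPACE-hardness is known for predicting the simplex and $k$-means methods [11, 12]. Our first construction rests on the classical fact that a product of positive definite matrices can have an indefinite symmetric part [13]. The second is inspired by Brownian computers [14] and Feynman's ratchet. We know of no earlier universality result or last-iterate privacy lower bound for this algorithm.

## 2 Background

A data set $S$ consists of $n$ vectors $\mathbf x_i$ in the unit ball of $\mathbb R^d$. Its matrix is $A=\sum_i\mathbf x_i\mathbf x_i^\top$. Every positive semidefinite $A$ arises in this way when $n\ge\operatorname{tr}A+d$: split each eigencomponent with eigenvalue $\lambda$ into $\lceil\lambda\rceil$ equal parts, and pad with zeros.

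Two data sets are *neighbors* if they differ in one sample. An output is $(\epsilon,\delta)$-differentially private if $\Pr_S(\mathcal E)\le e^\epsilon\Pr_{S'}(\mathcal E)+\delta$ for all neighbors and all events $\mathcal E$. For $\epsilon>0$ and $0<\delta<1$, let $\mu=\mu(\epsilon,\delta)$ be the largest number for which $N(0,1)$ and $N(\mu,1)$ satisfy this inequality.

We write $\|\cdot\|$ for the operator norm and $\Phi$ for the normal distribution function. The matrix $X_{\mathcal I,*}$ is $X$ with the rows outside $\mathcal I$ set to zero. In $X_{\mathcal I}$ the columns are restricted as well.

A *network on $r$ bits* is a map $\Psi:\{0,1\}^r\to\{0,1\}^r$ of the form $\Psi_j(z)=\psi_j(z_{\pi_j(1)},\dots,z_{\pi_j(4)})$.

## 3 Algorithm

In [1], each provider adds Gaussian noise to its share of $AQ^{(t)}$, and the server combines the shares. After rescaling, the combined noise $G^{(t)}$ has independent $N(0,\sigma^2)$ entries, where $\sigma^2$ is the sum of the providers' variances.

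**Algorithm 1.** The initializer $Q^{(0)}\in\mathbb R^{d\times k}$ is public, with orthonormal columns and at most $\hat s$ nonzero rows. For $t=0,\dots,T-1$:

1. Set $K^{(t)}=AQ^{(t)}+G^{(t)}$ and $V^{(t)}=\operatorname{Orthogonalize}(K^{(t)})$.
2. Let $\mathcal I^{(t+1)}$ index the $\hat s$ longest rows of $V^{(t)}$.
3. Set $Q^{(t+1)}=\operatorname{Orthogonalize}\big(V^{(t)}_{\mathcal I^{(t+1)},*}\big)$.

The output is the span of $Q^{(T)}$.

Standard arguments make the output $(\epsilon,\delta)$-private whenever
$$\sigma\ge\min\{\sqrt{2T},\,2n\}/\mu.\tag{3.1}$$
For the first bound, each query has sensitivity at most $\sqrt2$. By Gaussian composition [15], neighbors are then no easier to distinguish than $N(0,1)$ and $N(\sqrt{2T}/\sigma,1)$. For the second, $\|AQ\|_{\mathrm F}\le n$, so the last noise matrix alone hides the whole data set.

**Definition 3.1.** A positive semidefinite $A$ is *$\eta$-regular* if there is a positive semidefinite $A^*$ of rank $k$, with exactly $k$ nonzero rows, such that $\lambda_1(A^*)\le3\lambda_k(A^*)$ and
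$$\|(A-A^*)_{\mathcal I}\|\le\eta\,\lambda_k(A^*)\qquad\text{whenever }|\mathcal I|\le2\hat s.$$
Let $Q^*$ span the range of $A^*$. A run is *$\eta$-accurate* if $\|Q^{(t)\top}Q^{*\perp}\|_{\mathrm F}\le\eta$ for all $t\ge1$.

Here $A^*$ plays the role of the population matrix. The analyses in [1, 2, 3] use closeness on small submatrices in this way. We do not claim that our matrices are typical samples from their statistical models.

## 4 Main Results

### 4.1 Universality

**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. Let
$$k\ge2,\qquad r=\hat s-k\ge1,\qquad0<\eta<1,\qquad d\ge C_0\hat s^3/\eta^2.\tag{4.1}$$
Take any initializer, any network $\Psi$ on $r$ bits and any $z^{(0)}\in\{0,1\}^r$. Then there are an $\eta$-regular $A$ with $\operatorname{tr}A\le17k$, and an injective encoding $z\mapsto\mathcal I(z)$, such that for arbitrary perturbations with $\|G^{(t)}\|\le d^{-2}$ the run is $\eta$-accurate and
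$$\mathcal I^{(3t+1)}=\mathcal I\big(\Psi^t(z^{(0)})\big)\qquad\text{for all }t\ge0.$$
If $Q^{(0)}$ has exactly $k$ nonzero rows, it has the same span as $Q^*$.

**Corollary 4.2.** Consider the noiseless iteration started at $Q^*$.

(i) Under (4.1), there is an $\eta$-regular $A$ for which the selected sets have least period $3(2^{\hat s-k}-1)$. They have the same period for every matrix within $d^{-2}$ of $A$.

(ii) For fixed $k\ge2$ and $\eta\in(0,1)$, it is PSPACE-hard to decide, given $\hat s$ and a rational $\eta$-regular $A$, whether the subspaces converge.

Rank one is different. There the next iterate $q^+$ maximizes $\langle\cdot,Aq\rangle$ over $\hat s$-sparse unit vectors, so
$$q^{+\top}Aq^+-q^\top Aq\ge(q^+-q)^\top A(q^+-q).$$
With a fixed rule for ties, every periodic orbit is therefore a fixed point.

### 4.2 Privacy of the Output

**Theorem 4.3.** Assume (4.1), and fix any initializer. Let $T\ge4$ and $\sigma,\tau>0$, and suppose that
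$$\hat s\ge k+1+\log_2T,\qquad n\ge18kd^2\big(1+\sigma(2\sqrt d+\tau)\big).$$
Put $m=\lfloor(T-1)/3\rfloor$, $p=\Phi\big(\frac{1-\eta}{2\sigma}\big)$ and $\gamma=Te^{-\tau^2/2}$. There are neighbors $S_+,S_-$ with $\eta$-regular matrices, and a function $H$ of the output's row support, such that for every $j$,
$$\Pr_{S_+}(H\ge j)\ge\Pr(\operatorname{Bin}(m,p)\ge j)-\gamma,$$
$$\Pr_{S_-}(H\ge j)\le\Pr(\operatorname{Bin}(m,1-p)\ge j)+\gamma.$$
Each run is $\eta$-accurate with probability at least $1-\gamma$.

It follows that both terms of (3.1) are nearly necessary.

**Corollary 4.4.** Fix $k\ge2$, $\epsilon>0$ and $0<\delta<1$.

(i) Fix $0<c<\sqrt{2/(3\pi)}$ and let $\sigma=c\sqrt T/\mu$. For large $T$, the output fails to be $(\epsilon,\delta)$-private for some $\hat s=O(\log T)$, $d=O(\log^3T)$ and $n=O(\sqrt T\log^{7.5}T)$.

(ii) Let $T=n^2$ and $1\le\sigma\le c_kn/\log^{7.5}n$, where $c_k>0$ is small enough. For some $\hat s=O(\log n)$ and $d=O(\log^3n)$, the output distinguishes two neighbors with error probability $o(1)$.

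The leak is caused by thresholding.

**Proposition 4.5.** In Theorem 4.3, let $Q^{(0)}$ have exactly $k$ nonzero rows. If $S_+$ and $S_-$ are processed with $Q^{(t+1)}=V^{(t)}$ instead, the outputs are within $O(\sqrt k/\sigma)+\gamma$ in total variation.

Our last result shows that the ascent property does not protect rank one.

**Theorem 4.6.** Let $k=1$ and fix $\alpha\in(0,1)$. There is a constant $C_\alpha$, and for all large $n$ there are $d\le n^\alpha$, $\hat s=O(\sqrt{\log n})$ and an initializer, such that the following holds. If
$$1\le\sigma\le n^{1-\alpha},\qquad\sigma^2e^{C_\alpha\sqrt{\log n}}\le T\le n^2,$$
then the output's support distinguishes some two neighbors with error probability $o(1)$. Both matrices are $o(1)$-regular, and each run is $o(1)$-accurate with probability $1-o(1)$.

## 5 Conclusion

Contraction to a small ball implies neither convergence nor forgetting for thresholded orthogonal iteration. Our bounds are worst-case, as differential privacy requires. They concern the full $\hat s$-row output and a fixed public initializer. We leave open the exact constant in Corollary 4.4(i), and whether the factor $e^{C_\alpha\sqrt{\log n}}$ at rank one can be removed.

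## A Appendix: Proof of Universality

### A.1 Notation

In Appendices A and B, constants in $O(\cdot)$ are absolute, except in the proof of Corollary 4.4. Matrix errors are in operator norm. Put
$$J=\lfloor d/4\rfloor,\qquad\beta=\sqrt{2/J},\qquad\theta=\hat s^{3/2}\beta.$$
Then $d^{-2}\le\beta^4$ and $\theta\le4\eta/\sqrt{C_0}$. Taking $C_0$ large makes every $O(\theta)$ term a small fraction of $\eta$.

Define the positive definite matrices
$$\Gamma=\frac1{12}\begin{pmatrix}1&2\\2&5\end{pmatrix}\oplus I_{k-2},\qquad L=4\begin{pmatrix}7&-2\\-2&1\end{pmatrix}\oplus I_{k-2}.$$
They satisfy
$$M:=(L\Gamma)^{-1}=\begin{pmatrix}1&-4\\0&3\end{pmatrix}\oplus I_{k-2}.$$
For $i=1,\dots,4$, let $v_i=(i,1,0,\dots,0)^\top/\sqrt{i^2+1}$ and $\nu_{ij}=v_i^\top Mv_j$. The numerators $ij-4i+3$ of the $\nu_{ij}$ form the table
$$\begin{pmatrix}0&1&2&3\\-3&-1&1&3\\-6&-3&0&3\\-9&-5&-1&3\end{pmatrix}.$$
In particular,
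$$\nu_{ij}\nu_{ji}<0\ \text{ and }\ |\nu_{ij}|\ge\tfrac1{17}\quad(i\ne j),\qquad\nu_{11},\nu_{22},\nu_{33}\le0,\qquad\nu_{44}=\tfrac3{17}.\tag{A.1}$$
These signs allow a symmetric matrix to excite in one direction and inhibit in the other.

### A.2 Construction

We use $21r$ rows called *flags*, in four classes:
$$(1,j,b),\qquad(2,j,a),\qquad(3,j,b),\qquad(4,j).$$
Here $1\le j\le r$, $b\in\{0,1\}$ and $a\in\{0,1\}^4$. Write $c(f)$ for the class of $f$. The nonzero directed weights are
$$w\big((1,i,b),(2,j,a)\big)=\#\{l:\pi_j(l)=i,\ a_l=b\},$$
$$w\big((2,j,a),(3,j,\psi_j(a))\big)=4,\qquad w\big((3,j,b),(1,j,b)\big)=4.$$
Two variants will be needed.

- The *halting variant* adds $w\big((3,1,1),(4,j)\big)=5$ for every $j$.
- The *coin variant* instead resets $w\big((3,1,b),(1,1,b')\big)=2$ for all $b,b'$.

Let $E$ be the symmetric matrix supported on flags with
$$E_{ff}=2000r,\qquad E_{fg}=E_{gf}=w(f,g)/\nu_{c(f)c(g)}\quad\text{when }w(f,g)>0,$$
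and all other entries zero. Its off-diagonal entries are at most $85$ in size. By diagonal dominance, $E\succeq0$ and $\|E\|=O(r)$. Put $o_f=1$ on the flags $(3,j,z^{(0)}_j)$ and $o_f=0$ on the other flags.

Choose a set $\mathcal I^*$ of $k$ rows, the *anchors*, on which the square submatrix $B$ of $Q^{(0)}$ has the largest absolute determinant. By Cramer's rule, the entries of $Q^{(0)}B^{-1}$ are at most one in size. Hence $\|B^{-1}\|\le\hat s$.

Place the flags and $2J$ *filler* rows outside the support of $Q^{(0)}$. Define $U\in\mathbb R^{d\times k}$ as follows.

- The anchor block is $\Gamma^{1/2}$.
- Flag $f$ has the row $u_f^\top$, where $u_f=\beta(1+\beta^2o_f)v_{c(f)}$.
- The filler consists of $J$ copies of the first two rows of $J^{-1/2}\big(I-\Gamma-\sum_fu_fu_f^\top\big)^{1/2}$.
- All other rows are zero.

The matrix under the square root vanishes outside its leading $2\times2$ block. That block is positive definite, because the corresponding block of $\Gamma$ has trace $1/2$ and $\sum_f\|u_f\|^2=O(\theta^2)$. Thus $U^\top U=I$, and filler rows have squared length at most $\beta^2/2$. Finally, set
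$$A=ULU^\top+\beta^2E,\qquad A^*=U_{\mathcal I^*,*}LU_{\mathcal I^*,*}^\top.$$

### A.3 Outline of the Proof

For a set $F$ of flags, define the score of a flag $g$ by
$$\operatorname{sc}_F(g)=o_g+\sum_{f\in F}E_{fg}\,\nu_{c(f)c(g)}.$$
An orthonormal $Q$ *holds* $F$ if $|F|=r$ and $Q$ has the same span as $(U+\Delta)_{\mathcal I^*\cup F,*}$ for some $\|\Delta\|\le\beta^2$. By convention, $Q^{(0)}$ holds $\emptyset$.

The first lemma says that an iteration selects the flags with the highest scores.

**Lemma A.1.** Suppose that $Q$ holds $F$ and $\|G\|\le d^{-2}$. Then $R=LU^\top Q$ is invertible and
$$AQ+G=(U+\Delta^+)R,\qquad\|\Delta^+\|\le\beta^2.$$
In $\operatorname{Orthogonalize}(AQ+G)$, anchors are longer than flags, and flags are longer than all other rows. Flag $g$ has squared length
$$\beta^2+2\beta^4\big(\operatorname{sc}_F(g)+O(\theta)\big).\tag{A.2}$$

The second lemma identifies those flags. Define
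$$F_1(z)=\{(1,j,z_j)\}_j,\qquad F_2(z)=\{(2,j,(z_{\pi_j(l)})_{l\le4})\}_j,\qquad F_3(z)=\{(3,j,z_j)\}_j,$$
and let $F_4$ be the fourth class.

**Lemma A.2.** In each transition
$$\emptyset\to F_3(z^{(0)}),\qquad F_3(z)\to F_1(z)\to F_2(z)\to F_3(\Psi(z)),$$
the flags of the new set outscore all others by at least one. The variants change only the following cases.

- *Halting:* $F_3(z)\to F_4$ when $z_1=1$, and $F_4\to F_4$, with the same margin.
- *Coin:* under $F_3(z)$, the flags $(1,j,z_j)$ with $j\ge2$ score $4$, the two flags $(1,1,b)$ score $2$, and all others score at most $1$.

The lemmas are proved in §A.4 and §A.5.

### A.4 Proof of Lemma A.1

Suppose first that $F\neq\emptyset$, and put $P=(U+\Delta)_{\mathcal I^*\cup F,*}$. Then $U^\top P=\Gamma+O(r\beta^2)$. So $R$ is invertible and
$$QR^{-1}=P(U^\top P)^{-1}L^{-1}=P\big(M+O(r\beta^2)\big).\tag{A.3}$$
Since $Q$ is orthonormal, $\|R^{-1}\|=O(1)$. The factorization holds with
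$$\Delta^+=(\beta^2EQ+G)R^{-1}.\tag{A.4}$$
The matrix $E$ vanishes on anchors, $\|E\|=O(r)$ and $\|U_{F,*}\|=O(\sqrt r\beta)$. Therefore
$$EQR^{-1}=EU_{F,*}M+O(r\beta^2+r^{5/2}\beta^3),$$
which gives
$$\Delta^+=\beta^2EU_{F,*}M+O(\theta\beta^3).\tag{A.5}$$
If $F=\emptyset$, then $EQ=0$ and $R=L\Gamma^{1/2}B$. In that case $\|\Delta^+\|=O(\hat s\beta^4)$, so (A.5) holds again.

By (A.5), $\|\Delta^+\|=O(\theta\beta^2)\le\beta^2$, and the Gram matrix of $U+\Delta^+$ is $I+O(\theta\beta^2)$. Write $u_i$ and $\Delta_i^+$ for the rows of $U$ and $\Delta^+$. After orthogonalization, row $i$ has squared length
$$\|u_i+\Delta_i^+\|^2\big(1+O(\theta\beta^2)\big).$$
For a flag $g$,
$$\|u_g\|^2=\beta^2+2\beta^4o_g+O(\beta^6),\qquad\|\Delta_g^+\|^2=O(\theta^2\beta^4),$$
$$\langle\Delta_g^+,u_g\rangle=\beta^4\sum_{f\in F}E_{fg}\nu_{c(f)c(g)}+O(r\beta^6+\theta\beta^4).$$
This proves (A.2).

Scores are $O(r)$, so every flag has squared length $\beta^2(1+O(\theta))$. Anchors have squared length at least $1/12-O(\theta)$. The other rows have squared length at most $\beta^2(1/2+O(\theta))$. ∎

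### A.5 Proof of Lemma A.2

Let $F$ lie within class 1, 2 or 3. A flag $f\in F$ contributes $w(f,g)$ to a successor $g$. By (A.1), its contributions to itself and to its predecessors are nonpositive. Hence flags outside the successor classes score at most one.

It remains to examine the successor classes.

- Under $F_1(z)$, the score of $(2,j,a)$ counts the positions at which $a$ agrees with the inputs of gate $j$. This is $4$ on $F_2(z)$ and at most $3$ elsewhere.
- Under $F_2(z)$ or $F_3(z)$, the stated successors score at least $4$, and the others score at most $1$.
- Under $\emptyset$, the score is $o_g$.

In the variants, the modified weights give the scores $5$ and $2$ directly. Under $F_4$, the flags of $F_4$ score $6000r/17$, and by (A.1) all others score at most one. ∎

### A.6 Proof of Theorem 4.1

The error in (A.2) is much smaller than the margin in Lemma A.2. By induction, each iterate holds the set prescribed by that lemma. We take $\mathcal I(z)=\mathcal I^*\cup F_3(z)$.

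The nonzero eigenvalues of $A^*$ are those of $L\Gamma$, namely $1,\dots,1,1/3$. Non-anchor rows of $U$ have length at most $2\beta$. So for $|\mathcal I|\le2\hat s$,
$$\|(A-A^*)_{\mathcal I}\|=O(\sqrt{\hat s}\beta+r\beta^2)=O(\theta).$$
Thus $A$ is $\eta$-regular, as is every positive semidefinite matrix within $d^{-2}$ of it. Also $\operatorname{tr}A=k+30+O(r^2\beta^2)\le17k$.

Each iterate is obtained by orthogonalizing a matrix with Gram matrix $\Gamma+O(r\beta^2)$. Its $r$ flag rows therefore have length $O(\beta)$, and the run is $\eta$-accurate. If $Q^{(0)}$ has exactly $k$ nonzero rows, these rows are the anchors. ∎

### A.7 Proof of Corollary 4.2

(i) Identify $\{0,1\}^r$ with $\mathbb F_{2^r}$ in the basis $1,\omega,\dots,\omega^{r-1}$, where $\omega$ is primitive. Each bit of $\omega z$ depends on at most two bits of $z$, and the orbit of $1$ has length $2^r-1$. Apply Theorem 4.1. The three flag classes are disjoint, which gives the factor three. Replacing $A$ by $A'$ amounts to the perturbation $G^{(t)}=(A'-A)Q^{(t)}$.

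(ii) Take a deterministic polynomial-space machine for a PSPACE-complete language. Encode its configurations so that bit 1 signals acceptance. Its transition map has a polynomial-size circuit of fan-in two.

Insert copy gates to make the circuit layered, of depth $D$, and identify the output layer with the input layer. Initialize the input layer with the starting configuration, and each inner gate with its value on that configuration. The result is a network whose input layer, at time $t$, holds configuration number $\lceil t/D\rceil$. Use the halting variant for this network.

If the machine does not accept, the flag class changes at every iteration. A selected flag has diagonal entry at least $\beta^2/2$ in the projector onto the iterate, and zero one step later. So the subspaces do not converge.

If the machine accepts, the support is eventually $\mathcal I=\mathcal I^*\cup F_4$. From then on, the algorithm is power iteration with the $k$th exterior power of $A_{\mathcal I}$. That matrix is positive semidefinite and never annihilates the iterate, so the subspaces converge.

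To obtain a rational instance in polynomial time, round $A$ symmetrically with entrywise error at most $d^{-3}/4$, and add $d^{-2}I/4$. The result is positive semidefinite and within $d^{-2}$ of $A$. ∎

## B Appendix: Privacy Loss at Rank at Least Two

### B.1 The Data Sets

We use the coin variant, with bit 1 as the coin. The other $r-1$ bits hold an element $\chi\in\mathbb F_{2^{r-1}}$, initially $1$. It is updated by $\chi\mapsto\omega^{z_1}\chi$, with $\omega$ primitive. Each new bit depends only on the coin, its own old value, the preceding bit and the top bit. We list its old value among its inputs. The update of bit 1 is arbitrary.

Let $f_b=(1,1,b)$, and define the orthogonal unit vectors
$$\mathbf e=\frac{e_{f_1}-e_{f_0}}{\sqrt2},\qquad\mathbf a=\frac{U_{\mathcal I^*,*}Mv_1}{\|U_{\mathcal I^*,*}Mv_1\|}.$$
Put $\Lambda=d^2\big(1+\sigma(2\sqrt d+\tau)\big)$ and $\mathbf x_\pm=(\mathbf a\pm\mathbf e)/\sqrt2$. The data set $S_\pm$ consists of $\mathbf x_\pm$ and $n-1$ common samples with matrix $\Lambda A$. There are enough samples, since $17k\Lambda+d+1\le n$. Both matrices are $\eta$-regular by §A.6.

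Call a noise matrix *good* if its norm is at most $\sigma(2\sqrt d+\tau)$. The bound $\Pr\big(\|G\|>\sigma(\sqrt d+\sqrt k+\tau)\big)\le e^{-\tau^2/2}$ of [16] shows that all $T$ noise matrices are good with probability at least $1-\gamma$.

On that event, $K^{(t)}/\Lambda$ is within $d^{-2}$ of $AQ^{(t)}$. So Lemmas A.1 and A.2 apply, and the run is $\eta$-accurate. At each step out of class 3, the longer of the rows $f_0,f_1$ is kept and the other is dropped. We call the outcome *heads* if $f_1$ is kept.

### B.2 One Toss

The bias of a toss has order $1/\sigma$, which may be far below the error in (A.2). We therefore need an exact identity.

**Lemma B.1.** Let $Q$ hold $F_3(z)$, and suppose that $\bar G=(I-\mathbf e\mathbf e^\top)G$ is good. For each of $S_\pm$ there is a unit vector $\varphi\in\mathbb R^k$, determined by $Q$ and $\bar G$, with $\langle\mathbf a,Q\varphi\rangle\ge1-\eta$ and the following property. After orthogonalization, the squared length of row $f_1$ minus that of row $f_0$ has the sign of
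$$\pm\tfrac12\langle\mathbf a,Q\varphi\rangle+\mathbf e^\top G\varphi.$$

*Proof.* Rows $f_0$ and $f_1$ of $A$ agree on the anchors and on class 3. So $\mathbf e^\top AQ=0$, and also $\mathbf e^\top Q=0$. For $K=(\Lambda A+\mathbf x_\pm\mathbf x_\pm^\top)Q+G$ we obtain
$$y':=K^\top\mathbf e=\pm\tfrac12Q^\top\mathbf a+G^\top\mathbf e.$$
Let $\bar K=(I-\mathbf e\mathbf e^\top)K$ and $Z=\bar K^\top\bar K$. Rows $f_0$ and $f_1$ of $\bar K$ have a common value $y$, and the corresponding rows of $K$ are $y\mp y'/\sqrt2$.

Lemma A.1 applies to $\bar K/\Lambda$. It gives $\bar K=\Lambda(U+\bar\Delta)R$ with $\|\bar\Delta\|\le\beta^2$, so $Z\succ0$. Since $K^\top K=Z+y'y'^\top$, the difference of squared lengths equals
$$2\sqrt2\,y'^\top(Z+y'y'^\top)^{-1}y=\frac{2\sqrt2\,y'^\top Z^{-1}y}{1+y'^\top Z^{-1}y'}.$$
Take $\varphi=Z^{-1}y/\|Z^{-1}y\|$. This proves the claim about the sign.

By the factorization, $Z^{-1}y$ is a positive multiple of $R^{-1}(v_1+O(\beta))$. By (A.3), $QR^{-1}=U_{\mathcal I^*,*}M+O(\theta)$. Hence $Q\varphi=\mathbf a+O(\theta)$. ∎

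### B.3 Proofs of the Privacy Statements

*Proof of Theorem 4.3.* Tosses take place at $t=1,4,7,\dots$. Define $\varphi_t$ by Lemma B.1 when its hypotheses hold, and as a fixed unit vector otherwise. The vector $G^{(t)\top}\mathbf e$ is independent of $\bar G^{(t)}$ and of the past. Thus the variables $\zeta_t=\mathbf e^\top G^{(t)}\varphi_t/\sigma$ are independent standard normals.

Suppose that all noise matrices are good. Under $S_+$, a toss is heads whenever $\zeta_t>-(1-\eta)/(2\sigma)$. Under $S_-$, it is tails whenever $\zeta_t<(1-\eta)/(2\sigma)$. Each of these events has probability $p$.

Let $H$ count the heads among the first $m$ tosses. For each $T\in\{3m+1,3m+2,3m+3\}$, the final support displays $\chi=\omega^H$. This determines $H$, because $m<2^{r-1}-1$. Comparing $H$ with the sum of the independent indicators gives both inequalities. ∎

*Proof of Corollary 4.4.* Take the smallest permitted $\hat s$ and $d$, and take $\tau=2\sqrt{\log T}$, so that $\gamma=1/T$. For fixed $k,\eta$ and $\sigma\ge1$, the required sample size is $O(\sigma\log^{7.5}T)$.

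For (i), choose $\eta$ so that $\mu'=(1-\eta)\sqrt{2/(3\pi)}\,\mu/c$ exceeds $\mu$. Center the two binomials at $m/2$ and divide by $\sqrt m/2$. They converge to $N(\pm\mu'/2,1)$. By the definition of $\mu$ and the Neyman–Pearson lemma, some upper half-line strictly violates the privacy inequality for these limits. The same test on $H$ violates it for large $T$.

For (ii), take $\eta=1/2$. By Hoeffding's inequality, the test $H\ge m/2$ errs with probability at most $e^{-\Omega(T/\sigma^2)}+1/T=o(1)$. ∎

*Proof of Proposition 4.5.* By rotation invariance of the noise, the law of the subspaces does not depend on the choice of bases. For $t\ge1$, use $Q=P(P^\top P)^{-1/2}$ with $P=U+\Delta$. The update is (A.4) with $G$ replaced by $(\mathbf x_\pm\mathbf x_\pm^\top Q+G)/\Lambda$.

On $\|\Delta\|\le1/4$, both $Q$ and $R^{-1}$ are bounded and Lipschitz, with absolute constants. For good noise, the update therefore has size and Lipschitz constant $O(r\beta^2)\le1/4$. Exchanging the sample changes it by $O(1/\Lambda)$. The bounds on its size and on this change also hold at the first step, where $\|R^{-1}\|=O(1)$.

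With common good noise, the two matrices $Q^{(T-1)}$ thus differ by $O(1/\Lambda)$. The conditional means of $K^{(T-1)}$ then differ by $O(\sqrt k)$ in Frobenius norm. So its conditional Gaussian laws are within $O(\sqrt k/\sigma)$ in total variation. ∎

## C Appendix: Privacy Loss at Rank One

We build a counter whose switches the noise cannot flip directly. They are flipped by collective fluctuations of small pools of rows. Such a fluctuation has probability $e^{-O(\sqrt{\log n})}$, whereas a direct error has polynomially small probability. A single sample will change the speed of the counter.

### C.1 Notation

Notation here is independent of Appendices A and B. Constants depend only on $\alpha$, and $n$ is large. Put
$$r=\lceil7/\alpha\rceil,\qquad h=\lceil12\sqrt{\log n}\rceil,\qquad\hat s=h+4r+2.$$
The symbol $\widetilde O$ hides powers of $h$. Let $p_1,\dots,p_r$ be the first $r$ primes above $n^{2/r}$. By Bertrand's postulate they are $O(n^{2/r})$.

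We condition every entry of $G^{(t)}/\sigma$ to lie in $[-h/4,h/4]$. This changes the law of the run by at most $2dTn^{-9/2}=o(1)$ in total variation.

### C.2 A Counter with a Ratchet

There are five *clock switches* $c_i$, $i\in\mathbb Z_5$. There are also $r$ rings of *tape switches*, indexed by $\mathbb Z_{5p_1},\dots,\mathbb Z_{5p_r}$. The *phase* of a tape switch is its index modulo five, and its *kind* is the pair of its ring and phase. Each clock switch has a kind of its own.

The nonzero symmetric weights $W_{fg}$ are as follows.

| Pair | Weight |
|---|---|
| Adjacent switches of one ring | $9$ |
| $c_i$ and a tape switch of phase $i$ or $i+1$ | $3$ |
| $c_i$ and a tape switch of phase $i+3$ | $-3$ |
| $c_i$ and $c_{i+2}$ | $-3$ |
| $c_i$ and $c_{i+1}$, for $i\ne0$ | $-1$ |
| $c_0$ and $c_1$ | $-2$ |

The *input* $\iota_f$ is the sum of $W_{fg}$ over the switches $g$ that are on. A *move* turns one switch on if $\iota_f\ge\theta_f^+$, or turns one off if $\iota_f\le\theta_f^-$. For tape switches, $\theta^\pm=9$. For clock switches, $\theta^-=6r-1$ and $\theta^+=6r-2$, except that $\theta^+_{c_0}=6r-1$.

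A *valid state* at position $a\in\mathbb Z$ has one of two forms.

- *Single:* $c_a$ is the only clock switch on. In each ring, $a$ and $a+1$ are on, and only $a-1$ and $a+2$ may also be on.
- *Double:* exactly $c_a$ and $c_{a+1}$ are on in the clock, and each ring shows exactly $\{a,a+1,a+2\}$.

A valid state has between $2r+1$ and $4r+1$ switches on, with at most one of each kind.

**Lemma C.1.** From a double state, the moves are to turn off either clock switch. From a single state, the moves are:

1. toggle $a-1$ or $a+2$ in one ring;
2. turn on $c_{a+1}$, if every ring shows $\{a,a+1,a+2\}$;
3. turn on $c_{a-1}$, if every ring shows $\{a-1,a,a+1\}$ and $a\not\equiv1\pmod5$.

*Proof.* A tape switch with no neighbor on has input at most $6$. The tape switches that must be on have input at least $12$. In a single state, $a-1$ and $a+2$ have input $9$, while $a-2$ and $a+3$ have input at most $6$. In a double state, $a-1$ and $a+3$ have input $6$. This settles the tape moves.

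The tapes contribute $6r$ to $c_i$ if every ring has phases $i,i+1$ on and phase $i+3$ off. Otherwise they contribute at most $6r-3$. A clock switch that is on therefore has input $6r$ when it is alone, and $6r-1$ or $6r-2$ when it is paired.

A clock switch that is off can reach its threshold only if it has the full tape contribution and no clock switch at distance two is on. This leaves moves 2 and 3. The exception in move 3 arises because $c_0$ then has input $6r-2<\theta^+_{c_0}$. ∎

Moves thus preserve validity, and at most one switch of each kind can move. The position changes by at most one, and it never drops from $5y+1$ to $5y$. So the *lap count* $Y=\lfloor(a-1)/5\rfloor$ never decreases.

Call a single state *home* if $a\equiv1\pmod5$ and every ring shows $\{a,a+1\}$. By advancing and then trimming the rings, every valid state reaches home in $O(1)$ moves without turning on $c_2$. If $c_2$ may be turned on, every valid state can gain a lap in $O(1)$ moves.

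### C.3 The Data Sets

The rows are:

- one anchor, indexed by $0$;
- the switches;
- two *pools* $P_\kappa^+$ and $P_\kappa^-$ of $h$ rows for each kind $\kappa$;
- one *idle pool* of $2h$ rows.

Hence $d=\Theta(n^{2/r})$. For a vector $x$, put
$$X_\kappa=\sum_{f\text{ of kind }\kappa}x_f,\qquad R_\kappa=\frac1h\Big(\sum_{i\in P^+_\kappa}x_i-\sum_{i\in P_\kappa^-}x_i\Big).$$
For a large constant $B$, define the symmetric matrix $E$ by
$$\frac{x^\top Ex}{h}=2x^\top Wx+2\sum_f(B-1+\theta_f^+-\theta_f^-)x_f^2+\frac1{20}\sum_\kappa\Big(X_\kappa^2+(X_\kappa+20BR_\kappa)^2\Big),$$
where $f$ ranges over switches.

The tape–tape and clock–clock parts of $W$ have bounded norm. The clock–tape part is a bounded combination of the products $x_{c_i}X_\kappa$. Hence
$$2x^\top Wx\ge-\tfrac1{20}\sum_\kappa X_\kappa^2-O(1)\sum_fx_f^2,$$
with a constant independent of $B$. So $E\succeq0$ for large $B$.

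Put $o_f=h(1-B-2\theta_f^+)$ for switches and $o_f=0$ for pool rows. Let $u_0=1$, and $u_f=d^{-1}+o_fd^{-3}$ for $f\ne0$. Let $v$ be the normalized indicator of the *special pool* $P^+_{c_2}$. Put $\mathbf x_\pm=(e_0\pm v)/\sqrt2$ and $J=\lceil\sigma h^{3/2}\rceil$. For $0\le j\le J$, define
$$A_j=\sigma(d^3uu^\top+dE)+(J-j)\mathbf x_+\mathbf x_+^\top+(J+j)\mathbf x_-\mathbf x_-^\top.$$

The traces are $O(\sigma d^3)=o(n)$. So the $A_j$ come from data sets of size $n$, with consecutive ones being neighbors. They are $\widetilde O(1/d)$-regular, with $A^*=\sigma d^3e_0e_0^\top$. Each is invariant under rotating all rings by five places.

### C.4 One Iteration

A set $\mathcal I$ of $\hat s$ rows is *admissible* if it consists of the anchor, a valid state and some pool rows. It then contains between $h$ and $h+2r$ pool rows.

A unit vector $q$ supported on such a set is *admissible* if $\|q-q_{\mathcal I}\|\le d^{-5/2}$, where $q_{\mathcal I}=u_{\mathcal I}/\|u_{\mathcal I}\|$. Admissible vectors are within $\widetilde O(1/d)$ of $e_0$. Below, $X_\kappa$ and $R_\kappa$ are evaluated at the indicator $\mathbf 1_{\mathcal I}$.

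**Lemma C.2.** Let $q$ be admissible and $0\le j\le J$.

(i) $\|A_j(q-q_{\mathcal I})\|/\sigma=o(1)$.

(ii) The next iterate is admissible, and its state differs by at most one move.

(iii) A switch of kind $\kappa$ turns on only if $R_\kappa\ge2/3$, and turns off only if $R_\kappa\le-2/3$. An available move of that kind is certain to occur if it turns a switch on and $R_\kappa=1$, or turns one off and $R_\kappa=-1$.

*Proof.* We have $\langle u,q-q_{\mathcal I}\rangle=-\|u_{\mathcal I}\|\,\|q-q_{\mathcal I}\|^2/2=O(d^{-5})$. The entries of $E$ are $O(h)$, so $\|dE(q-q_{\mathcal I})\|=\widetilde O(1/d)$. The rest of $A_j/\sigma$ has norm $\widetilde O(1)$. This proves (i).

Since $\|u_{\mathcal I}\|=1+\widetilde O(d^{-2})$, the non-anchor entries of $y=(A_jq+G)/\sigma$ are
$$y_f=d^2\|u_{\mathcal I}\|+s_f+G_f/\sigma+o(1),$$
where the scores are
$$s_f=o_f+(E\mathbf 1_{\mathcal I})_f-\frac{j}{\sigma\sqrt h}\mathbf 1\{f\in P^+_{c_2}\}.\tag{C.1}$$
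All entries are positive, and the anchor is the largest. Entrywise, $y=d^3\|u_{\mathcal I}\|u+\widetilde O(1)$. So if $\mathcal I'$ is selected, the next iterate is within $\widetilde O(d^{-3})$ of $q_{\mathcal I'}$.

Pool rows have score $O(1)$, apart from the last term of (C.1). For a switch $f$ of kind $\kappa$,
$$\frac{s_f}h=\frac{X_\kappa}{10}+\begin{cases}2(\iota_f-\theta_f^+)+1-B(1-R_\kappa)&\text{if }f\text{ is off},\\[2pt]2(\iota_f-\theta_f^-)-1+B(1+R_\kappa)&\text{if }f\text{ is on}.\end{cases}\tag{C.2}$$
Here $X_\kappa\in\{0,1\}$, $|R_\kappa|\le1$, and the inputs are bounded integers. For large $B$ we conclude the following.

- A switch that is off scores at most $-0.9h$, unless it can move and $R_\kappa\ge2/3$.
- A switch that is on scores at least $0.9h$, unless it can move and $R_\kappa\le-2/3$.

Since $\sum_\kappa|R_\kappa|\le1+2r/h<4/3$, at most one switch is exceptional.

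A switch scoring at most $-0.9h$ ranks below all $2h>\hat s$ idle rows, so it is not selected. A switch scoring at least $0.9h$ can rank only below the anchor and at most $4r+1$ other switches, so it is selected. This proves (ii) and the first half of (iii). For the second half, put $R_\kappa=\pm1$ in (C.2). ∎

Fix $h$ idle rows, called *resting*, and an ordered list of $2r$ other idle rows. A *home support* consists of the anchor, a home state and these $h+2r$ rows.

**Lemma C.3.** There are $L=O(1)$ and $\pi=e^{-O(h)}$ such that, from every admissible vector:

(i) for every $j$, the support after $L$ iterations is a home support with probability at least $\pi$;

(ii) for $j=0$, a lap is gained within $L$ iterations with probability at least $\pi$.

*Proof.* Choose either the resting rows or a pool $P_\kappa^\pm$, excluding the special pool if $j>0$. Consider the event that, among pool rows, the chosen rows rank first and the listed idle rows rank next, in their order.

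Pool scores are $O(1)$, and the shift in (C.1) only lowers the special pool. So this event can be forced by confining each of the $O(h)$ normalized pool noises to a unit interval at distance $O(1)$ from zero. Its probability is therefore at least $e^{-O(h)}$.

By Lemma C.2(iii), choosing a pool forces the corresponding available move at the following iteration. Choosing the resting rows forces no move. Begin with a resting choice, follow one of the paths described after Lemma C.1, and pad with resting choices. ∎

### C.5 Proof of Theorem 4.6

Start from $q_{\mathcal I}$, where $\mathcal I$ is the home support at $a=1$. All iterates are admissible, which gives the claimed accuracy.

The final support determines $a$ modulo each $p_\ell$. Since $1\le a\le T+1\le\prod_\ell p_\ell$, it determines $a$, and hence the final lap count $Y_T$.

**Variance.** Fix $j$, and run two copies independently for $L$ iterations from arbitrary admissible vectors. With probability at least $\pi^2$, both reach home supports. These supports agree after the rings of one copy are rotated.

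By Lemma C.2(i), the next vectors $y$ then have means within $o(1)$ of each other. Their noise is within $o(1)$ of standard Gaussian in total variation. They can therefore be coupled to coincide with probability at least $1/2$. From then on, the copies gain laps together.

Repeat this attempt until it succeeds. The expected coupling time is at most $2(L+1)/\pi^2$. So the expected number of laps over any horizon depends on the starting vector by at most $e^{O(h)}$. The Doob martingale of $Y_T$ thus has increments bounded by $e^{O(h)}$, and
$$\operatorname{Var}_j(Y_T)\le Te^{O(h)}.\tag{C.3}$$

**Means.** Lemma C.3(ii) gives $\mathbb E_0Y_T\ge\pi\lfloor T/L\rfloor$.

For $j=J$, the special pool scores at most $-h+O(1)$. It then ranks below every idle row and is never selected. So $c_2$ never turns on, and $Y_T=0$.

It follows that some $j<J$ satisfies
$$\mathbb E_jY_T-\mathbb E_{j+1}Y_T\ge\frac{\pi\lfloor T/L\rfloor}{J}\ge\frac{T}{\sigma}e^{-O(h)}.$$
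Test $Y_T$ against the midpoint of these two means. By (C.3) and Chebyshev's inequality, each error probability is at most $\sigma^2e^{O(h)}/T$. This is $o(1)$ when $C_\alpha$ is large enough. Removing the conditioning of §C.1 adds $o(1)$. ∎

## References

[1] J. Ge, Z. Wang, M. Wang, H. Liu. Minimax-optimal privacy-preserving sparse PCA in distributed systems. AISTATS, 2018.

[2] Z. Wang, H. Lu, H. Liu. Tighten after relax: minimax-optimal sparse PCA in polynomial time. NeurIPS, 2014.

[3] X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. JMLR, 2013.

[4] H. Liu, A. Aravkin. Analysis of truncated orthogonal iteration for sparse eigenvector problems. arXiv:2103.13523.

[5] L. Tian, F. Nie, R. Wang, X. Li. Learning feature sparse principal subspace. NeurIPS, 2020.

[6] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.

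[7] S. Kumar, S. Pandey, P. Sarkar, K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951.

[8] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[9] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.

[10] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[11] J. Fearnley, R. Savani. The complexity of the simplex method. STOC, 2015.

[12] T. Roughgarden, J. Wang. The complexity of the k-means method. ESA, 2016.

[13] G. Strang. Eigenvalues of Jordan products. American Mathematical Monthly, 1962.

[14] C. H. Bennett. The thermodynamics of computation: a review. International Journal of Theoretical Physics, 1982.

[15] J. Dong, A. Roth, W. Su. Gaussian differential privacy. Journal of the Royal Statistical Society B, 2022.

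[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
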